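\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The depolarising channel without Horn's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take the normalised projection onto an isotypical subspace of the symmetric group in $(\mathbb C^d)^{\otimes n}$ and replace $k$ subsystems by maximally mixed ones. N\"otzel proved, by way of Horn's problem, that this changes no row of the Young frame by more than $(d-1)k$. We give an elementary proof, which shows more generally that the sum of the first $r$ rows changes by at most $k$, for every $r$. It uses only the definition of the irreducible representations of the symmetric group, the pigeonhole principle and one transposition.
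\end{abstract}

\section{Introduction}
The depolarising channel offers one of the simplest settings in which quantum noise meets the representation theory of the symmetric group. Applied to $n$ subsystems, it picks a random subset $B$ of them and replaces these by maximally mixed states. If the input lives on the isotypical subspace with Young frame $\lambda$, which frames $\lambda'$ can be observed afterwards? For symmetric Werner states, the main theorem of N\"otzel \cite[Theorem 1]{noetzel} says that corresponding rows of $\lambda$ and $\lambda'$ differ by at most $(d-1)|B|$, where $d$ is the dimension of one subsystem.

This note proves that theorem, for all $d$, $n$ and $B$, from the definition of the irreducible representations. The method is as follows. One isotypical subspace is spanned by vectors that are antisymmetric along the columns of a tableau, the other by vectors that are symmetric along the rows of a tableau. If the frames are far apart, two positions outside $B$ share a column of the first tableau and a row of the second. Exchanging them commutes with everything done on $B$, so every relevant matrix element equals its own negative.

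The proof in \cite{noetzel} combines a partial trace formula from \cite{ckmr}, the connection between Littlewood--Richardson coefficients and spectra of sums of Hermitian matrices \cite{klyachko,christandl}, and inequalities from Horn's problem \cite{horn}. The simplest earlier route that we know uses Young's branching rule instead. For noise on one subsystem it appears in the selection rule of Bastin and Martin \cite{bastin-martin} and in the work of Escobar, Lin, Ragone and Stubbs \cite[Appendix B]{elrs}. Iterating it shows that $\lambda$ and $\lambda'$ must contain a common frame with $n-|B|$ boxes, a conclusion that is finer than ours when $d\geq3$. On that route the work is done by the branching rule, which itself says which frames survive the removal of a subsystem. Its usual proofs need the standard basis theorem, the Frobenius character formula or Pieri's rule. Our argument needs none of these, and it makes no use of the unitary group or of Schur--Weyl duality.

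The counting and the sign change are classical. For $B=\emptyset$ they are the dominance lemma \cite[Lemma 3.7]{james}, \cite[Lemma 2.2.4]{sagan} and the textbook proof that different frames give inequivalent representations \cite[Lemma 4.23]{fulton-harris}. What we add is the observation that this argument tolerates $|B|$ exceptional positions at a cost of $|B|$ boxes, and that this already gives the whole theorem.

\section{Notation}
We follow \cite{noetzel} and write $[n]:=\{1,\ldots,n\}$ and $\hr:=\mathbb C^d$. The {\bf permutation action} of $S_n$ on $\hr^{\otimes n}$, extended linearly to $\mathbb C[S_n]$, is denoted $\mathbb B$.

The set of {\bf Young frames} with $n$ boxes and row lengths $\lambda_1\geq\ldots\geq\lambda_d\geq0$ is $YF_{d,n}$. We put $s_r(\lambda):=\lambda_1+\ldots+\lambda_r$, with $s_0(\lambda):=0$, and
\begin{align}
D(\lambda,\lambda'):=\max_{r\in[d]}|s_r(\lambda')-s_r(\lambda)|.
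\end{align}

A {\bf tableau} $t$ of shape $\lambda$ is any bijective filling of $\lambda$ with the numbers in $[n]$. Let $R_t$ and $C_t$ be the subgroups of $S_n$ that preserve each of its rows and each of its columns, respectively, and set $a_t:=\sum_{\tau\in R_t}\tau$ and $b_t:=\sum_{\tau\in C_t}\sgn(\tau)\tau$. The {\bf irreducible representation} belonging to $\lambda$ is
\begin{align}\label{eqn:young}
F_\lambda:=\mathbb C[S_n]\,a_tb_t.
\end{align}
This is Young's construction \cite[Theorem 4.3]{fulton-harris}: $a_tb_t$ is a nonzero multiple of a nonzero idempotent, and the left ideal (\ref{eqn:young}) is irreducible and, up to isomorphism, independent of $t$. We quote no other fact about the representations of $S_n$.

The {\bf isotypical subspace} $V_\lambda$ is the sum of all copies of $F_\lambda$ in $\hr^{\otimes n}$. The orthogonal projection onto it is $P_\lambda$. It commutes with every $\mathbb B(\tau)$, because $V_\lambda$ is invariant. The {\bf symmetrisation} of an operator $A$ is $\overline{\mathbf S}_n(A):=\frac1{n!}\sum_{\tau\in S_n}\mathbb B(\tau)A\mathbb B(\tau^{-1})$.

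For $B\subset[n]$, the {\bf partial trace} over the subsystems in $B$ is $\tr_B$, and $\eins_B$ is the identity on them. An operator {\bf acts on $B$} if it is the tensor product of an operator on these subsystems with the identity on the others. The {\bf depolarising channel} with parameter $p\in[0,1]$ is $\cn_p(a):=(1-p)\,a+p\,\tr\{a\}\eins_\hr/d$.

\section{Results and their proofs}
With hypothesis (a), the following is Theorem 1 of \cite{noetzel}.

\begin{theorem}\label{mainresult}
Let $\lambda,\lambda'\in YF_{d,n}$ and $B\subset[n]$. Suppose that
\begin{itemize}
\item[(a)] $|\lambda'_m-\lambda_m|>(d-1)|B|$ for some $m\in[d]$, or, more generally, that
\item[(b)] $D(\lambda,\lambda')>|B|$.
\end{itemize}
Then
\begin{align}\label{eqn:plain}
\tr\{P_{\lambda'}(\tr_B\{P_\lambda\}\otimes\eins_B)\}=0.
\end{align}
Moreover, for any $\lambda,\lambda'$ and $B$, equation (\ref{eqn:plain}) is equivalent to
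\begin{align}\label{eqn:symmetrised}
\tr\{P_{\lambda'}\overline{\mathbf S}_n(\tr_B\{P_\lambda\}\otimes\eins_B)\}=0.
\end{align}
\end{theorem}

As in \cite{noetzel}, a tail bound for the depolarising channel follows. Hypothesis (b) lets us state it in the same form for every $d$.

\begin{theorem}\label{application}
Let $\lambda,\lambda'\in YF_{d,n}$ and $p\in[0,1]$ satisfy $D(\lambda,\lambda')>np$. Then every state $\rho$ supported on $V_\lambda$ satisfies
\begin{align}
\tr\{P_{\lambda'}\cn_p^{\otimes n}(\rho)\}\leq e^{-2n(D(\lambda,\lambda')/n-p)^2}.
\end{align}
\end{theorem}

\begin{remark}
For qubits, $D(\lambda,\lambda')=|\lambda_1-\lambda_1'|$. With the normalised input $\rho=P_\lambda/\tr\{P_\lambda\}$, this gives the estimate derived in the proof of \cite[Theorem 2]{noetzel}, without its correction term $\Delta(n)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{application}]
Expanding the tensor power gives
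\begin{align}
\tr\{P_{\lambda'}\cn_p^{\otimes n}(\rho)\}=\sum_{B\subset[n]}p^{|B|}(1-p)^{n-|B|}\,\tr\{P_{\lambda'}(\tr_B\{\rho\}\otimes d^{-|B|}\eins_B)\}.
\end{align}
Each trace on the right lies in $[0,1]$. Since $\rho\leq P_\lambda$, Theorem \ref{mainresult} shows that it is zero when $|B|<D(\lambda,\lambda')$. So the sum is at most $\Pr(K\geq D(\lambda,\lambda'))$, where $K$ is binomial with parameters $n$ and $p$. Now apply Hoeffding's inequality \cite{hoeffding}, which states that $\Pr(K\geq n(p+\varepsilon))\leq e^{-2n\varepsilon^2}$ for $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainresult}]
Put $\delta_r:=s_r(\lambda')-s_r(\lambda)$. Since $\lambda'_m-\lambda_m=\delta_m-\delta_{m-1}$ and $\delta_0=\delta_d=0$, we have
\begin{align}\label{eqn:rows}
|\lambda'_m-\lambda_m|\leq\min\{2,d-1\}\cdot D(\lambda,\lambda').
\end{align}
Thus (a) implies (b). Assuming (b), we show that
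\begin{align}\label{eqn:claim}
P_{\lambda'}XP_\lambda=0\qquad\text{for every $X$ that acts on $B$.}
\end{align}
Taking adjoints exchanges $\lambda$ and $\lambda'$ in this claim, so we may assume that $s_r(\lambda')-|B|>s_r(\lambda)$ for some $r$.

\emph{Spanning vectors.} By (\ref{eqn:young}), $F_\lambda$ contains the vector $a_tb_t$, which is fixed by $R_t$, and the vector $b_ta_tb_t$, on which $C_t$ acts by the sign. Both are nonzero because $(a_tb_t)^2\neq0$. By irreducibility, the $S_n$-orbit of either one spans $F_\lambda$, and applying $\tau\in S_n$ merely replaces $t$ by $\tau t$. Hence $V_\lambda$ is spanned by vectors $u$ that are each antisymmetric in the columns of some tableau $t$ of shape $\lambda$. Likewise, $V_{\lambda'}$ is spanned by vectors $v$ that are each symmetric in the rows of some tableau $t'$ of shape $\lambda'$. It suffices to prove $\langle v,Xu\rangle=0$ for such $u$ and $v$.

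\emph{One transposition.} Mark the numbers outside $B$ that lie in the first $r$ rows of $t'$. Their number is at least
\begin{align}
s_r(\lambda')-|B|>s_r(\lambda)=\sum_{c\text{ column of }t}\min\{r,|c|\}.
\end{align}
So some column $c$ of $t$ contains more than $\min\{r,|c|\}$ marked numbers, and therefore more than $r$ of them. Two of these, $i$ and $j$, lie in the same row of $t'$. The unitary $W:=\mathbb B((i\,j))$ satisfies $Wu=-u$ and $Wv=v$, and it commutes with $X$ because $i,j\notin B$. Thus
\begin{align}
\langle v,Xu\rangle=\langle Wv,WXu\rangle=\langle Wv,XWu\rangle=-\langle v,Xu\rangle,
\end{align}
which proves (\ref{eqn:claim}).

\emph{The traces.} Let $E_{xy}$, for $x,y\in[d]^B$, be the matrix units $|x\rangle\langle y|$ acting on $B$. Then
\begin{align}
\tr_B\{P_\lambda\}\otimes\eins_B=\sum_{x,y}E_{xy}P_\lambda E_{yx},
\end{align}
so (\ref{eqn:claim}) gives (\ref{eqn:plain}). Finally, $P_{\lambda'}$ commutes with all permutations, so $\tr\{P_{\lambda'}\overline{\mathbf S}_n(A)\}=\tr\{P_{\lambda'}A\}$ for every $A$. The left-hand sides of (\ref{eqn:plain}) and (\ref{eqn:symmetrised}) are therefore always equal.
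\end{proof}

We close with an example, which is not needed above.

\begin{lemma}\label{example}
Let $d\geq2$ and $k:=|B|\leq n/2$. For $\lambda=(n,0,\ldots,0)$ and $\lambda'=(n-k,k,0,\ldots,0)$ we have $D(\lambda,\lambda')=k$, and the trace in (\ref{eqn:plain}) is positive.
\end{lemma}

\begin{remark}
So the threshold $|B|$ in (b) cannot be lowered in general. In (a), inequality (\ref{eqn:rows}) allows $d-1$ to be replaced by $\min\{2,d-1\}$. The branching rule improves this factor to $1$ for $d\geq3$ as well; our argument does not give that refinement.
\end{remark}

\begin{proof}[Proof of Lemma \ref{example}]
The value of $D(\lambda,\lambda')$ is immediate. Let $e_1,e_2\in\hr$ be orthonormal, and let $w$ be the product vector with $e_2$ at the positions in $B$ and $e_1$ elsewhere. Since $e_1^{\otimes n}\in V_\lambda$, we have $\tr_B\{P_\lambda\}\otimes\eins_B\geq|w\rangle\langle w|$. It remains to show that $P_{\lambda'}w\neq0$.

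Take a tableau $t$ of shape $\lambda'$ whose second row consists of the elements of $B$. The map $x\mapsto\mathbb B(x)w$ from $F_{\lambda'}$ to $\hr^{\otimes n}$ is $S_n$-equivariant, so $\mathbb B(a_tb_t)w\in V_{\lambda'}$. The group $R_t$ fixes $w$, and every nontrivial element of $C_t$ maps $w$ to a vector orthogonal to $w$. Hence $\langle w,\mathbb B(a_tb_t)w\rangle=|R_t|\neq0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bastin-martin} T. Bastin, J. Martin, ``Permutationally invariant processes in open multiqudit systems'', \emph{arXiv:2307.06141} (2023)

\bibitem{christandl} M. Christandl, ``A quantum information-theoretic proof of the relation between Horn's problem and the Littlewood-Richardson coefficients'', \emph{LNCS} Vol. 5028, 120--128 (2008)

\bibitem{ckmr} M. Christandl, R. K\"onig, G. Mitchison, R. Renner, ``One-and-a-half quantum de Finetti theorems'', \emph{Comm. Math. Phys.} Vol. 273, 473--498 (2007)

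\bibitem{elrs} S. Escobar, L. Lin, M. Ragone, K. D. Stubbs, ``On the metastability of the mean-field interchange model for local dimension $\geq3$'', \emph{arXiv:2610.01987} (2026)

\bibitem{fulton-harris} W. Fulton, J. Harris, \emph{Representation Theory: A First Course}, Graduate Texts in Mathematics 129, Springer (1991)

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables'', \emph{J. Amer. Statist. Assoc.} Vol. 58, 13--30 (1963)

\bibitem{horn} A. Horn, ``Eigenvalues of sums of Hermitian matrices'', \emph{Pacific J. Math.} Vol. 12, 225--241 (1962)

\bibitem{james} G. D. James, \emph{The Representation Theory of the Symmetric Groups}, Lecture Notes in Mathematics 682, Springer (1978)

\bibitem{klyachko} A. A. Klyachko, ``Stable bundles, representation theory and Hermitian operators'', \emph{Selecta Math. (N.S.)} Vol. 4, 419--445 (1998)

\bibitem{noetzel} J. N\"otzel, ``The depolarising channel and Horns problem'', \emph{arXiv:1302.6262} (2013)

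\bibitem{sagan} B. E. Sagan, \emph{The Symmetric Group}, 2nd ed., Graduate Texts in Mathematics 203, Springer (2001)
\end{thebibliography}
\end{document}
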